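# One Clean Bit per Top: The Cost of Initial Noise in Sherrington–Kirkpatrick Optimization with Classical Kicked Tops

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Variational Iterative Rotation Algorithm (VIRAL) searches for spin-glass ground states with a Hamiltonian system of kicked tops, so it cannot dissipate noise in its initial state. We determine what this noise costs on the Sherrington–Kirkpatrick model, for unrestricted angles and thresholded readout. The tops start independently from a density that is symmetric under a half turn about the kick axis. In the thermodynamic limit, the best energy depends on this density only through its relative entropy $D$ from the uniform distribution, and it is given by a Legendre transform of the Parisi free energy. The ground-state energy density can be approached if and only if $D\geq\log2$. Hence it is enough to know which hemisphere the tops start in. VIRAL approaches the optimal value when its depth and angles may depend on the instance. With one more global angle per layer, the torsion of the ordinary kicked top, the same value is approached with depth and angles independent of both the instance and the system size. We obtain no bound on the depth in terms of the accuracy.

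## 1. Introduction

The Sherrington–Kirkpatrick (SK) model is a standard test for physical approaches to optimization, because its ground-state energy density $-P_*\approx-0.7632$ is known. Incremental message passing approaches this value [1,2], under a hypothesis that Lopatto recently proved [3]. The same has been announced [4] for the Quantum Approximate Optimization Algorithm (QAOA) [5]. Morone, Kent and Sels [6], building on Ref. [7], replaced the qubits of the QAOA by classical tops. They found numerically that the resulting algorithm, VIRAL, converges faster, and they attributed the difference to quantum fluctuations.

Sels and Morone [8] then added noise of variance of order $1/S$ to the initial tops, imitating a spin $S$. With the QAOA angles held fixed, they observed a contribution of order $1/S$ to the residual energy. This raises a question that is independent of the choice of schedule. What is the lowest energy that noisy tops can be steered to?

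Liouville's theorem gives a bound, familiar from the theory of extractable work [9]. Bounds of this type can be attained when arbitrary transformations are allowed [10], and some systems of fixed size can realize arbitrary rearrangements of phase space with few controls [11]. Neither fact settles the question here. The tops cannot be addressed individually, they have no heat bath, and at a depth independent of the system size they must also solve a glassy optimization problem.

In this work we show that the bound is nevertheless exact at every noise level. The construction turns the tops into a reversible computer, in which the spin-glass couplings both perform the message passing and carry entropy between tops. We are not aware of an earlier result that attains this bound in a spin glass with global controls at size-independent depth.

## 2. Kicked tops with a noisy initial state

Let $H[\sigma]=\sum_{i<j}J_{ij}\sigma_i\sigma_j$, where $J$ is symmetric with zero diagonal and independent $\mathcal N(0,1/N)$ entries above it. The tops are unit vectors $\mathbf s_i=(x_i,y_i,z_i)$, and layer $n$ acts as

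$$
\mathbf s_i\mapsto R_x(\beta_n)\,R_z(\gamma_nh_i+\kappa_nz_i)\,\mathbf s_i,\qquad h_i=\sum_jJ_{ij}z_j. \tag{1}
$$

After $p$ layers the output is $\sigma_i=\operatorname{sign}z_i$. The angles are arbitrary real numbers.

VIRAL is the case $\kappa_n=0$. The *torsion* $\kappa_n$ is the twist of the single kicked top [12]. It amounts to an adjustable uniform diagonal in $J$, or to a uniaxial anisotropy in the magnetic tunnel junctions proposed in Ref. [6].

The tops start independently of each other and of $J$, with density $\rho$ relative to the uniform probability measure on the sphere. We assume that $\rho$ is invariant under the half turn $\iota(x,y,z)=(x,-y,-z)$, and set

$$
D=D(\rho)=\int\rho\log\rho\in[0,\infty].
$$

Let $F(b)=\lim_NN^{-1}\mathbb E\log\sum_\sigma e^{-bH[\sigma]}$. This function is given by the Parisi formula and is convex and continuously differentiable [13]. It equals $\log2+b^2/4$ for $b\leq1$, and it satisfies $bP_*\leq F(b)\leq bP_*+\log2$. Define $e(\infty)=P_*$ and

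$$
e(D)=\inf_{b>0}\frac{F(b)-\log2+D}{b}. \tag{2}
$$

**Theorem.** *Under these assumptions the following hold.*

*(a) If the tops are moved by any measure-preserving bijection of $(S^2)^N$, which may depend on $N$ and $J$, then $\liminf_N\mathbb EH[\sigma]/N\geq-e(D)$.*

*(b) For every $\eta>0$ there are a depth $p$ and angles $(\beta_n,\gamma_n,\kappa_n)_{n\leq p}$, depending only on $\rho$ and $\eta$, such that $\limsup_N\mathbb EH[\sigma]/N\leq-e(D)+\eta$.*

*(c) Without torsion, and with the depth and angles optimized for each instance,*

$$
\lim_{N\to\infty}\frac1N\,\mathbb E_J\inf_{p,\beta,\gamma}\mathbb E_{\mathbf s(0)}H[\sigma]=-e(D).
$$

*(d) We have $e(D)=\sqrt D$ for $D\leq1/4$, and $e(D)=P_*$ if and only if $D\geq\log2$.*

The angles never depend on the realization of the noise. Table 1 lists some consequences. Its first two rows have the same initial variance $\mathbb Ez^2=1/3$, so the size of the transverse fluctuations does not determine the attainable energy.

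| Initial density | $D$ | $e(D)$ |
|---|---|---|
| Uniform on the sphere | $0$ | $0$ |
| Uniform on $x>0$ | $\log2$ | $P_*$ |
| Husimi function of a spin-$S$ coherent state, $\propto(1+x)^{2S}$ | $\log(2S+1)-\frac{2S}{2S+1}$ | $\approx0.4395$ for $S=\frac12$; equals $P_*$ exactly when $S\geq2$ |
| Thermal, $\propto e^{\lambda x}$ with $\lambda>0$ | $\lambda\coth\lambda-1-\log\frac{\sinh\lambda}{\lambda}$ | equals $P_*$ exactly when $\lambda\geq\lambda_c\approx2.63$ |

*Table 1. Optimal energy density $-e(D)$ for several noise models.*

## 3. The tops as a reversible heat engine

### 3.1 The entropy bound

A measure-preserving bijection keeps the relative entropy of the tops equal to $ND$. Under the uniform measure, $\sigma$ is uniform on $\{\pm1\}^N$. For each $J$ and $b>0$, the Gibbs variational principle therefore gives

$$
-b\,\mathbb E_{\mathbf s(0)}H[\sigma]\leq ND+\log\Big(2^{-N}\sum_\sigma e^{-bH[\sigma]}\Big).
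$$

This proves (a) for finite $D$. For $D=\infty$, (a) is the ground-state bound.

### 3.2 Attaining the bound

We call the following procedure a *sequential sampler*. Each site receives an i.i.d. stage $\tau_i\in\{1,\dots,K\}$. At stage $k$, the data at site $i$ are $d_i=(\tau_i,\sigma_i\mathbf 1_{\tau_i<k})$, and one computes

$$
v^l=Jf_l(d,v^1,\dots,v^{l-1})\quad(l\leq k),\qquad m=f_{k+1}(d,v^1,\dots,v^k)\in[-1,1]^N. \tag{3}
$$

The $f_l$ are bounded Lipschitz functions applied site by site. They may depend on $k$ but not on $N$. The spins with $\tau_i=k$ are then drawn independently with means $m_i$.

Write $\operatorname{ent}(m)$ for the entropy of a spin with mean $m$. The *cost* of stage $k$ is the limit in probability of

$$
\frac1N\sum_{i:\tau_i=k}\big[\log2-\operatorname{ent}(m_i)\big],
$$

and the cost of the sampler is the sum over stages. Its *energy* is $\lim_N\mathbb EH[\sigma]/N$. These limits exist by state evolution (Sec. S1).

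**Proposition 1.** *If a sequential sampler has cost less than $D$, then its energy is reproduced to any accuracy, as $N\to\infty$, by a finite sequence of layers (1) independent of $N$ and $J$.*

The proof, in Secs. S1–S3, stores the entropy deficit of each top in one coordinate, the battery. Weak collisions through $J$ transfer it to the output spins with arbitrarily small loss. A small part of the deficit provides working memory, which the tops use in turns. Concentrating purity in this way follows algorithmic cooling [14], and the memory is cleared by Bennett's uncomputation [15].

**Proposition 2.** *For each $b>0$ there are numbers $\mathcal U$ and $0\leq\mathcal S\leq b^{-1/2}$ with $b\,\mathcal U+\mathcal S=F(b)$, and sequential samplers whose energies tend to $-\mathcal U$ and whose costs tend to $\log2-\mathcal S$.*

These samplers, built in Sec. S4, combine incremental message passing [1,2] with decimation [16].

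**Proposition 3.** *For $N\geq4$ and almost every $J$, each torsion pulse is a limit in measure of VIRAL circuits.*

This is proved in Sec. S5. We now deduce the rest of the theorem.

By the chain rule, the entropy per spin of a sampler, given $J$ and the stages, tends to $\log2$ minus its cost. The variational principle then gives $b'\mathcal U+\mathcal S\leq F(b')$ for every $b'>0$, with equality at $b'=b$. Hence $\mathcal U=F'(b)$.

It follows that $\log2-\mathcal S=\log2-F(b)+bF'(b)$ is continuous in $b$. It tends to $0$ as $b\to0$ and to $\log2$ as $b\to\infty$. Given $0<D'<\min(D,\log2)$, choose $b$ so that it equals $D'$. Then

$$
\mathcal U=\frac{F(b)-\log2+D'}{b}\geq e(D').
$$

By Propositions 1 and 2, the tops approach the energy $-\mathcal U$. The function $e$ is concave, hence continuous on $(0,\infty)$, and the two bounds on $F$ show that $e=P_*$ on $[\log2,\infty]$. Letting $D'\uparrow\min(D,\log2)$ proves (b); the case $D=0$ is trivial.

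For $N\geq4$ and almost every $J$, Proposition 3 makes the circuit in (b) a limit in measure of VIRAL circuits. The initial law has a density, so the expected energies converge. Together with (a), this proves (c).

For (d), note that $F(b)-bP_*\leq F(b)-b\,\mathcal U\leq b^{-1/2}$. Taking $b$ large in (2) gives $e(D)<P_*$ when $D<\log2$. For $D\leq1/4$, the tangent to $F$ at $b=2\sqrt D$ is the line $\log2-D+b\sqrt D$, so $e(D)=\sqrt D$. ∎

## 4. Conclusion

For the SK model with thresholded readout, independent symmetric initial noise limits the kicked tops only through its entropy, and it imposes no limit once the deficit reaches one bit per top. In this setting a residual energy that persists at small noise is a property of the schedule or of the depth.

The circuits constructed here are long and finely tuned. Our result therefore does not address the convergence rates reported in Refs. [6,8], nor noise injected during the evolution. We also leave open whether torsion can be removed while keeping the depth independent of $N$.

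## References

1. A. Montanari, *Optimization of the Sherrington–Kirkpatrick Hamiltonian*, arXiv:1812.10897.
2. A. El Alaoui, A. Montanari and M. Sellke, *Optimization of mean-field spin glasses*, arXiv:2001.00904.
3. P. Lopatto, *Full replica symmetry breaking in the Sherrington–Kirkpatrick model*, arXiv:2607.11756 (version of October 2026).
4. OpenAI, *QAOA attains the SK ground-state energy in the thermodynamic-first limit*, preprint (2026).
5. E. Farhi, J. Goldstone and S. Gutmann, arXiv:1411.4028.
6. F. Morone, A. D. Kent and D. Sels, *Variational Iterative Rotation Algorithm*, arXiv:2604.01512.
7. A. Misra-Spieldenner et al., PRX Quantum **4**, 030335 (2023).
8. D. Sels and F. Morone, *Absence of quantum advantage for approximate spin glass optimization*, arXiv:2607.08708.
9. C. S. Gardner, Phys. Fluids **6**, 839 (1963); A. E. Allahverdyan, R. Balian and Th. M. Nieuwenhuizen, Europhys. Lett. **67**, 565 (2004).
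10. R. Alicki and M. Fannes, Phys. Rev. E **87**, 042123 (2013).
11. B. Kazandjian, E. Pozzoli and M. Sigalotti, arXiv:2509.24960; see also P. Berger and D. Turaev, arXiv:2210.14710.
12. F. Haake, M. Kuś and R. Scharf, Z. Phys. B **65**, 381 (1987).
13. M. Talagrand, Ann. Math. **163**, 221 (2006); D. Panchenko, Electron. Commun. Probab. **13**, 241 (2008).
14. L. J. Schulman and U. Vazirani, *Molecular scale heat engines and scalable quantum computation*, STOC (1999).
15. C. H. Bennett, IBM J. Res. Dev. **17**, 525 (1973).
16. A. Montanari, F. Ricci-Tersenghi and G. Semerjian, arXiv:0709.1667.
17. A. B. Katok, Math. USSR Izv. **7**, 535 (1973); Y. Brenier and W. Gangbo, Calc. Var. **16**, 147 (2003).
18. J. R. Brown, Pacific J. Math. **16**, 13 (1966).
19. K. Sekimoto and S. Sasa, J. Phys. Soc. Jpn. **66**, 3326 (1997).
20. K. Marton, IEEE Trans. Inf. Theory **32**, 445 (1986).
21. R. Mao, P. Yuan, J. Allcock and S. Zhang, *QAOA-MaxCut has barren plateaus for almost all graphs*, preprint (2025).

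---

# Supplementary Material

We write $\langle v\rangle=N^{-1}\sum_iv_i$ and $\|v\|^2=\langle|v|^2\rangle$. With probability tending to one, $\|J\|_{\rm op}\leq3$ and the matrix $(J_{ij}^2-1/N)_{ij}$ has operator norm $o(1)$. In Secs. S1–S4 we work on this event.

## S1. Registers and gates

**Folding.** Apply $\iota$ to any subset of the tops and flip the signs of the corresponding rows and columns of $J$. This operation commutes with (1), and it preserves the output energy and the law of $J$. We may therefore assume that all tops start in the hemisphere $Y=\{z>0\}$. Their density relative to the uniform probability measure on $Y$ is still $\rho$, and $D$ is unchanged.

**Reachability.** A *state* is a sequence in $N$ of joint laws of $J$ and $\mathbf s\in Y^N$. It is *bounded* if the conditional density of $\mathbf s$ given $J$ is at most $C^N$ for some $C$. A *word* is a finite sequence of layers independent of $N$ and $J$.

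Write $P\Rightarrow Q$ if, for every $\eta>0$, there are a word $g$ and couplings of $(J,\mathbf s)\sim P$ with $(J,\mathbf s')\sim Q$ such that

$$
\limsup_N\mathbb E\|g(\mathbf s)-\mathbf s'\|\leq\eta.
$$

A layer is Lipschitz with constant $1+3|\gamma|+|\kappa|$. Thus $\Rightarrow$ is transitive: choose the second word first, and then make the first word sufficiently accurate. The set of states reachable from $P$ is also closed under limits in the same coupling distance.

**Registers.** As a measure space, $Y$ is isomorphic to any finite product of standard probability spaces with a nonatomic factor. We call the factors *registers*. We always keep one nonatomic register uniform and independent of everything else, and split fresh registers off it when needed.

**Lemma 1.** *A bounded state reaches its image under either of the following measure-preserving gates:*

*(i) a measure-preserving bijection of $Y$, applied to every top;*

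*(ii) $r_i\mapsto r_i+(Jf)_i$, where $r$ is a circle register and $f$ is a function of the other registers that takes finitely many values.*

*Gate (i) is also available for i.i.d. tops with an unbounded density.*

*Proof.* Put $w=y+iz$. With $\{y,z\}=x$ and its cyclic permutations, we have

$$
\{A(x),w^k\}=-ikA'w^k,\qquad\{A(x)w^2,\bar w^2\}=2i\big[A(1-x^2)^2\big]'. \tag{S1}
$$

Consider the complex Lie algebra generated by $1$, $x$ and $z^2$. Since $4z^2=2(1-x^2)-w^2-\bar w^2$, brackets with $x$ separate $x^2$, $w^2$ and $\bar w^2$. Brackets with $x^2$ give all $x^nw^2$, and brackets with $w^2$ then give all $x^nw^{2k}$, $k\geq1$. The conjugates are obtained in the same way. The second identity in (S1) supplies a polynomial in $x$ of every degree at least three. The algebra therefore contains all $\iota$-invariant polynomials.

By the Trotter and commutator formulas, words with $\gamma_n=0$ uniformly approximate the flow of any smooth $\iota$-invariant Hamiltonian. This includes all Hamiltonians compactly supported in $Y$, extended by symmetry. On a disc, compositions of such flows are dense in measure among measure-preserving bijections [17].

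So some word is within $\eta$ of the desired bijection outside a set of arbitrarily small measure $\epsilon$. In a bounded state, more than $\eta N$ tops lie in this set with probability at most $(2C)^N\epsilon^{\eta N}$, which vanishes for small $\epsilon$. For i.i.d. tops, use absolute continuity instead. This proves (i).

For (ii), let $W$ be the product of the other registers, and let $v:W\to(0,1)$ be any isomorphism. The azimuth and the height $z$ are independent and uniform on $Y$. We can thus use (i) to move $r$ to the azimuth and $v$ to the height, apply $R_z(\gamma h_i)$, and move back. This adds $\gamma Jv$ to $r$.

These gates commute, so linear combinations of isomorphisms are available as $f$. One such combination is $1=v+(1-v)$. Given a set $B$ of measure $c\in(0,1)$, choose $v$ with $B=\{v>1-c\}$. Then $\mathbf 1_B=v-(v+c\bmod1)+c$, which proves (ii). ∎

**Charging the battery.** Operators induced by measure-preserving bijections are weakly dense among doubly stochastic operators [18]. Apply this to the operator that identifies $Y$ with a circle, smooths by a short heat flow, and regards the result as a function of one circle register $a$.

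By Lemma 1(i), the initial state reaches an i.i.d. state in which $a$ has a smooth positive density $\rho_0$, and all other registers are independent with their reference laws. By lower semicontinuity of relative entropy, $D(\rho_0)$ can be made larger than any given number below $D$. We call $a$ the *battery*.

**State evolution.** We use the following fact [1, Prop. 2.1; 2, Prop. 3.1]. Let $u_k$ be Lipschitz functions of i.i.d. site data and of $g^1,\dots,g^k$, and iterate

$$
g^{k+1}=Ju_k-\sum_{j=1}^k\mathbb E[\partial_ju_k]\,u_{j-1}. \tag{S2}
$$

Then the joint empirical law converges in probability, with second moments, to that of the data and an independent centered Gaussian vector with $\mathbb EZ_{j+1}Z_{k+1}=\mathbb Eu_ju_k$. Expectations in (S2) refer to this limit. Omitting the diagonal of $J$ is harmless, since its norm vanishes. Any Lipschitz recursion of the form (3) becomes (S2) after a triangular change of variables, so its empirical law also converges.

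We will also use bounded functions with finitely many jumps, but only in arguments that contain an independent uniform summand. An example is $\sigma_i=\operatorname{sign}(m_i-U_i)$ with $U_i$ uniform on $[-1,1]$. Only an $O(\epsilon)$ fraction of such arguments lie within $\epsilon$ of a jump. By induction, smoothing the jumps at scale $\epsilon$ changes every iterate by a norm that vanishes as $N\to\infty$ and then $\epsilon\to0$. State evolution therefore extends to these functions.

## S2. Reversible exchange of entropy

Let $\rho_s$ solve $\partial_s\rho_s=\rho_s''$ on the circle. If $\rho_0$ is not constant, then $D(\rho_s)$ decreases to zero, with derivative $-I$, where $I=\int\rho_s'^2/\rho_s>0$.

**Lemma 2.** *Consider a bounded state with circle registers $a$ and $\theta$. Suppose that, given $J$ and the other registers, all $a_i$ and $\theta_i$ are independent, the $a_i$ with smooth positive density $\rho_0$ and the $\theta_i$ uniform. Let $\ell$ be a function of the other registers with finitely many values, whose empirical frequencies converge in probability to $\pi_\ell$. Let $q_\ell$ be bounded densities with*

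$$
c=\sum_\ell\pi_\ell D(q_\ell)<D(\rho_0).
$$

*Then one can reach the state in which the conditional densities are instead $\rho_s$ and $q_{\ell_i}$, where $D(\rho_s)=D(\rho_0)-c$. Conditional independence and the joint law of everything else are unchanged.*

*Proof.* By approximation, we may take each $q_\ell$ smooth and positive. We drive $\theta$ slowly, so that the dissipation is inversely proportional to the duration $L$, as in Ref. [19].

*The schedule.* For $0\leq t\leq L$, put $q_{\ell,t}=1+(t/L)(q_\ell-1)$. Choose a smooth periodic velocity $v=O(1/L)$ with $\partial_tq+(vq)'=0$, and set $\chi=-q'/q-v$. Then

$$
\partial_tq=q''+(\chi q)'. \tag{S3}
$$

Let a bar denote the average under $\pi_\ell q_{\ell,t}$. Integration by parts gives

$$
W(t):=\int_0^t\overline{\chi^2-\chi'}\,dt'=\sum_\ell\pi_\ell D(q_{\ell,t})+\int_0^t\overline{v^2}\,dt'.
$$

Thus $0\leq W(t)\leq c+O(1/L)$ and $W(L)=c+O(1/L)$.

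For large $L$, define $s(t)$ by $D(\rho_{s(t)})=D(\rho_0)-W(t)$, so that $\dot s=\dot W/I$. Put $\psi=-\rho_s'/\rho_s$. Both $\psi^2$ and $\psi'$ have mean $I$ under $\rho_s$.

*The gates.* Divide $[0,L]$ into steps of length $\delta$. For each step take two fresh sign registers $\varepsilon,\varepsilon'$, and put $G_{ij}=\varepsilon_iJ_{ij}\varepsilon'_j$ and $\lambda=\sqrt{2\delta/I}$. Apply in order

$$
a\mapsto a+\tfrac\lambda2G\chi(\theta),\qquad\theta\mapsto\theta-\lambda G^T\psi(a),\qquad a\mapsto a+\tfrac\lambda2G\chi(\theta). \tag{S4}
$$

Once $\chi$ and $\psi$ are replaced by step functions, each of these is a gate (ii) conjugated by a sign change of its target. For fixed $\delta$, this replacement can be made with arbitrarily small effect, because (S4) is Lipschitz. We analyze the smooth version.

*The empirical law.* Condition on $J$ and the registers other than $a$, $\theta$ and the signs. Constants in this part may depend on $L$. The entries of $G\chi$ and $G^T\psi$ have bounded fourth moments over the fresh signs, by Khintchine's inequality. Taylor expansion gives

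$$
\begin{aligned}
\Delta a&=\lambda G\chi-\tfrac{\lambda^2}2G\operatorname{diag}(\chi')G^T\psi+O(\lambda^3),\\
\Delta\theta&=-\lambda G^T\psi-\tfrac{\lambda^2}2G^T\operatorname{diag}(\psi')G\chi+O(\lambda^3),
\end{aligned}
$$

where the remainders are measured by $(\mathbb E\|\cdot\|^2)^{1/2}$. Averaging over the signs yields

$$
\mathbb E(G\chi)_i^2=\sum_jJ_{ij}^2\chi_j^2,\qquad\mathbb E\big(G\operatorname{diag}(\chi')G^T\psi\big)_i=\psi_i\sum_jJ_{ij}^2\chi_j'.
$$

We may replace $J_{ij}^2$ by $1/N$, with error $o_N(1)$ in norm.

Expand a test function $f$ about $a+\lambda G\chi$ and then about $a$, and proceed likewise for $\theta$. The conditional mean increment of $\langle f\rangle$ is $\delta\langle\mathcal Lf\rangle+O(\delta^{3/2})+o_N(1)$, where

$$
\mathcal L_a=\frac{\langle\chi^2\rangle\partial_a^2-\langle\chi'\rangle\psi\,\partial_a}{I},\qquad\mathcal L_\theta=\frac{\langle\psi^2\rangle\partial_\theta^2-\langle\psi'\rangle\chi\,\partial_\theta}{I}. \tag{S5}
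$$

The increment itself is a term of variance $O(\delta/N)$ plus a term bounded by $C\delta$. The fluctuations accumulated over all steps are therefore $O(N^{-1/2}+\delta^{1/2})$.

Replace the empirical coefficients in (S5) by their means under $\rho_{s(t)}$ and $\pi_\ell q_{\ell,t}$. The forward equations become $\partial_t\rho=(\dot W/I)\rho''$ and (S3), which these intended laws solve.

Let $E_n$ be the largest expected absolute difference between the empirical and intended averages after $n$ steps, over functions of $a$ or of $(\theta,\ell)$ with $C^4$ norm at most one. Propagate such a function by the backward equation with the intended coefficients. Its $C^4$ norm stays bounded, because the drift is smooth and the noise is additive. The error in each coefficient at step $k$ has expectation at most $CE_k$. Summing the increments gives

$$
E_n\leq C\big(E_0+\delta^{1/2}+o_N(1)\big)+C\delta\sum_{k<n}E_k.
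$$

Since $E_0\to0$ in probability, Gronwall's inequality makes the final error arbitrarily small. In particular, for small $\delta$ and large $N$,

$$
\mathbb E\big\langle\log\rho_{s(L)}(a)+\log q_\ell(\theta)\big\rangle\geq D(\rho_0)-W(L)+c-1/L. \tag{S6}
$$

*Independence.* The gates form a measure-preserving bijection of $a$, $\theta$ and the signs. The expected logarithm of their joint density therefore remains $ND(\rho_0)$. By (S6), their relative entropy from the product of the $\rho_{s(L)}$, the $q_{\ell_i}$ and uniform signs is $O(N/L)$, with a constant independent of $L$.

Marton's inequality [20] states that a law within relative entropy $\epsilon N$ of a product measure can be coupled to it so that an expected fraction at most $\sqrt{\epsilon/2}$ of the sites differ. Letting $L\to\infty$ proves the lemma. ∎

The battery is left smooth, positive and independent of everything else, so the lemma can be applied repeatedly.

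## S3. Running a sampler with almost no free memory

We prove Proposition 1. Besides the battery, each top has a stage register $\tau$, whose reference measure is the law of the stages. It also has the following circle registers:

- an output $o$, which encodes $\sigma=\operatorname{sign}\sin o$;
- $K$ memory cells;
- a dummy register, which receives unwanted additions and is never read.

Use Lemma 2 to make each cell uniform on an arc of measure $1-\omega$. This costs $-K\log(1-\omega)$. For small $\omega$, the battery still holds more than the cost of the sampler.

Let $P_k$ be the state in which the first $k$ stages have been sampled exactly. In this state, outputs with $\tau\leq k$ are uniform on the half circle encoding their spin, and the other outputs are uniform. The battery has paid for $k$ stages. The battery, cells and dummy are independent of everything else. We show that $P_{k-1}\Rightarrow P_k$.

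**Opening a cell.** Fix a small $\eta$ and a large $\Lambda$. Identify the occupied arc of cell $j$ with $\{1,\dots,R\}\times[0,1)^j$, and call its coordinates the *class* and the *offset* $\xi^j$.

Identify a part of the empty arc with the torus $(\mathbb R/\Lambda\mathbb Z)^j$, scaled so that the cube $[0,\eta)^j$ has the mass of one class. This part has mass $(1-\omega)(\Lambda/\eta)^j/R$, which is less than $\omega$ for large $R$.

To *open class $c$*, swap that class with the cube by $(c,\xi^j)\leftrightarrow\eta\xi^j$. This is a gate (i), and it gives the tops in that class $j$ coordinates initialized near zero. A cell is *open* when it lies in the torus.

To add $Jf$ to one of these coordinates, swap it with the dummy on the open tops, apply gate (ii) to the dummy, and swap back. On the other tops only the dummy changes. It remains uniform and independent.

**Loading the fields.** Read torus coordinates in $[-\Lambda/2,\Lambda/2)$, and replace each $f_l$ by a function constant on boxes and within $\eta$ of it. Define a sequence of gates $\mathsf L(j,c)$ recursively. It first opens class $c$ of cell $j$. If $j=1$, it then adds $Jf_1(d)$ to that cell. If $j>1$, it does the following for each class $c'$ of cell $j-1$:

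1. Run $\mathsf L(j-1,c')$.
2. For every $l\leq j$, add $J\big(\mathbf 1_{\{\text{cell }j-1\text{ open}\}}f_l(d,\text{cell }j-1)\big)$ to coordinate $l$ of cell $j$.
3. Run $\mathsf L(j-1,c')^{-1}$.

Step 2 changes nothing that $\mathsf L(j-1,c')$ reads, so step 3 restores the lower cells exactly. The contributions of the classes $c'$ add up to a full multiplication by $J$. By induction, the tops of class $c$ end up holding their entries of the vectors

$$
V^{j,l}=\eta\xi^{j,l}+Jf_l(d,V^{j-1,1},\dots,V^{j-1,l-1})\pmod\Lambda,\qquad l\leq j. \tag{S7}
$$

These vectors are defined at all sites and do not depend on $c$.

Put $\hat m=f_{k+1}(d,V^{k,1},\dots,V^{k,k})$, with the step function chosen to take values in $[-1,1]$. Since the $f_l$ are bounded, reduction modulo $\Lambda$ affects an $O(\Lambda^{-2})$ fraction of the sites. Comparing (S7) with (3) therefore gives

$$
\|\hat m-m\|\leq C(\eta+\Lambda^{-1}), \tag{S8}
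$$

with $C$ independent of $R$ and $N$.

**Sampling.** For each class $c$ of cell $k$, run $\mathsf L(k,c)$. Call a top *active* if its cell $k$ is open and $\tau=k$. Give active tops the label $\ell=\hat m$, and all others the label $0$. The label frequencies converge by state evolution, because the offsets in (S7) supply the independent uniform summands required in Sec. S1.

Apply Lemma 2 to a fresh register $\theta$, with

$$
q_\ell(\theta)=1+\ell\operatorname{sign}\sin\theta,\qquad D(q_\ell)=\log2-\operatorname{ent}(\ell).
$$

Swap $\theta$ with $o$ on the active tops, and run $\mathsf L(k,c)^{-1}$. The data $d$ do not involve outputs of stage $k$, so all cells are restored.

After all classes have been treated, the spins of stage $k$ have been drawn independently with means $\hat m_i$. Let $\eta\to0$ and $\Lambda\to\infty$. By (S8), the total charge to the battery tends to the cost of stage $k$. The resulting state can also be coupled to $P_k$ with a vanishing fraction of differing tops. Hence $P_{k-1}\Rightarrow P_k$.

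**Readout.** In $P_K$, use gate (i) to map $\{\sin o>0\}$ onto $\{y>0\}$, and apply $R_x(\pi/2)$. Then $\operatorname{sign}z_i$ is the sampled spin. Because $P_K$ is bounded, the fraction of tops with $|z_i|<\epsilon$ vanishes as $N\to\infty$ and then $\epsilon\to0$. Approximation in norm thus implies approximation of the signs. Finally, $|H[\sigma]-H[\sigma']|/N\leq\|J\|_{\rm op}\|\sigma-\sigma'\|$. ∎

## S4. A sampler that attains the Parisi free energy

We prove Proposition 2. Let $\mu(t)$ be the distribution function of the Parisi measure at inverse temperature $b$, and let $B$ be a Brownian motion. Define

$$
\partial_t\Phi+\tfrac{b^2}2\big(\Phi_{xx}+\mu\Phi_x^2\big)=0,\qquad\Phi(1,x)=\log2\cosh x,
$$

$$
dX_t=b^2\mu(t)\Phi_x(t,X_t)\,dt+b\,dB_t,\qquad X_0=0.
$$

Put $M_t=\Phi_x(t,X_t)$, $C_t=b\Phi_{xx}(t,X_t)$ and $\Gamma(t)=\mathbb EM_t^2$. We use the following facts from Ref. [3] (Eq. (1.3), Theorem 1.1, Sec. 2 and Proposition 4.1).

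- The free energy is $F(b)=\Phi(0,0)-\frac{b^2}2\int_0^1t\mu(t)\,dt$.
- The spatial derivatives of $\Phi$ are bounded and continuous, $|M_t|\leq1$, $dM_t=C_t\,dB_t$, and $\Gamma'=\mathbb EC_t^2$.
- The Parisi measure has support $[0,q_*]$ with $q_*<1$, where $q_*=0$ for $b\leq1$. On the support, $\Gamma(t)=t$ and $\Gamma'(t)\leq1$.
- The measure $\nu(dx)=\mathbb P(X_{q_*}\in dx)/\cosh x$ is even and log-concave.

**A random stopping time.** For $t\geq q_*$ we have $\Phi=\log2\cosh x+b^2(1-t)/2$. By Girsanov's formula, the law of $X_t$ is $e^{-b^2(t-q_*)/2}\cosh x$ times the convolution of $\nu$ with a Gaussian of variance $b^2(t-q_*)$. With $Z$ a standard Gaussian, it follows that

$$
\Gamma'(t)=b^2e^{-b^2(t-q_*)/2}\,\mathbb E\big[(\nu*\operatorname{sech}^3)(b\sqrt{t-q_*}\,Z)\big]\leq\Gamma'(q_*)\leq1.
$$

The first inequality holds because $\nu*\operatorname{sech}^3$ is even and log-concave, hence maximal at zero.

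Thus $\Gamma'\leq1$ and $\Gamma(t)\leq t$ on $[0,1]$, and also $\Gamma(1)<1$. Consequently

$$
\Theta(t)=\frac{1-t}{1-\Gamma(t)}
$$

is $C^1$ and nonincreasing, equals one on $[0,q_*]$, and vanishes at $t=1$. Let $T$ be independent of $B$ with $\mathbb P(T>t)=\Theta(t)$, and define

$$
\mathcal U=\mathbb E[M_TB_1]=\mathbb E\int_0^TC_t\,dt,\qquad\mathcal S=\mathbb E\operatorname{ent}(M_T).
$$

By Itô's formula, $\Phi(t,X_t)-M_tX_t$ has drift $-\frac{b^2}2\mu M_t^2-bC_t$. At time $T\geq q_*$ it equals $\operatorname{ent}(M_T)+b^2(1-T)/2$. Since $\mu=1$ wherever $\Theta<1$, we obtain

$$
\mathcal S+b\,\mathcal U=\Phi(0,0)-\frac{b^2}2\int_0^1\mu\,(\Theta\Gamma+1-\Theta)\,dt=F(b),
$$

where the last step uses $\Theta\Gamma+1-\Theta=t$.

Moreover, $\operatorname{ent}(m)\leq\sqrt{1-m^2}$ and $1-q_*=\mathbb EC_{q_*}/b\leq1/b$. Hence $\mathcal S\leq\sqrt{1-q_*}\leq b^{-1/2}$.

**Discretization.** Let $Z_k=\sqrt K(B_{k/K}-B_{(k-1)/K})$ and $m_k=\mathbb E[M_{k/K}\mid Z_1,\dots,Z_k]$. The process $X$ is a Lipschitz function of the path $B$ in the supremum norm, so $m_k$ is Lipschitz in $Z_1,\dots,Z_k$.

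Put $\tau=\lceil KT\rceil$ and $\sigma=\operatorname{sign}(m_\tau-U)$, with $U$ independent and uniform on $[-1,1]$. Then

$$
n_k=m_k\mathbf 1_{\tau>k}+\sigma\mathbf 1_{\tau\leq k}
$$

is a martingale from $0$ to $\sigma$, and $\mathbb En_k^2=1-\Theta(k/K)(1-\mathbb Em_k^2)$.

The same Lipschitz property shows that $\mathbb E[C_t\mid Z_1,\dots,Z_K]\to C_t$ in $L^2$, uniformly in $t$. Therefore $K\,\mathbb E(m_k-m_{k-1})^2=\Gamma'(k/K)+o(1)$, uniformly in $k$, as $K\to\infty$. Since $\Theta(1-\Gamma)=1-t$, this gives

$$
\alpha_k^2:=\mathbb E(n_k-n_{k-1})^2=\frac{1+o(1)}K. \tag{S9}
$$

**The sampler.** Set $u_0=1$ and $u_k=(n_k-n_{k-1})/\alpha_k$. These functions are bounded and orthonormal. Run (S2) with $-J$ in place of $J$ and site data $(\tau_i,U_i)$, writing the coefficients as $\mathbb E[u_kZ_j]$ by Gaussian integration by parts. By induction, its state evolution consists of independent standard Gaussians $Z_k$.

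Computing $m_k$ uses only $u_0,\dots,u_{k-1}$, and hence only spins of earlier stages. This is therefore a sequential sampler. Its cost is $\log2-\mathbb E\operatorname{ent}(m_\tau)$, which tends to $\log2-\mathcal S$.

Finally, substitute $\sigma=\sum_{k=1}^K\alpha_ku_k$ into $-H/N=\frac12\langle\sigma\,(-J\sigma)\rangle$ and use (S2). The terms $g^{k+1}$ and the correction terms contribute equally, so

$$
-\frac{H[\sigma]}N\longrightarrow\sum_{k=1}^{K-1}\alpha_k\,\mathbb E[\sigma Z_{k+1}].
$$

By (S9) and Bessel's inequality, this limit is $\mathbb E[\sigma B_1]+o(1)=\mathbb E[M_{\tau/K}B_1]+o(1)$, which tends to $\mathcal U$ as $K\to\infty$. ∎

## S5. Generating torsion from the two VIRAL rotations

We prove Proposition 3. Fix $N\geq4$ and put $c_i=\sum_jJ_{ij}^2$. For almost every $J$, the matrix is invertible, its off-diagonal entries are nonzero, and the numbers

$$
\Omega_{ik}=5(c_i+c_k)+2J_{ik}^2,\qquad i<k,
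$$

are distinct, since they are distinct polynomials in $J$.

Let $H_x=\sum_ix_i$ and $H_z=\sum_{i<k}J_{ik}z_iz_k$. Let $\mathcal V_0$ be the span of the constants and all $H_x\circ g$ and $H_z\circ g$, where $g$ ranges over VIRAL circuits. The flows of these generators are themselves circuits. By the Trotter formula, the flow of any element of $\mathcal V_0$ is a uniform limit of circuits.

Let $\mathcal V$ be the closure of $\mathcal V_0$ in $L^2((S^2)^N)$. It is invariant under composition with circuits, and under limits of averages of such compositions.

**Step 1: two averaging operations.** Use the azimuths $\varphi_i$ and radii $r_i=\sqrt{1-z_i^2}$. For almost every $z$, the fields $h_i$ are rationally independent. Averaging $R_z(\gamma h)$ over a long interval of $\gamma$ therefore gives the average $\Pi_z$ over all azimuths. Thus $\Pi_z$ preserves $\mathcal V$. Conjugating by $R_x(\pi/2)$ shows the same for its analogue $\Pi_y$.

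As $\gamma\to\infty$, away from the poles, the echo $R_z(-\gamma h)R_x(t/\gamma)R_z(\gamma h)$ acts as

$$
(\varphi,z)\mapsto\big(\varphi-tJ[r\sin(\varphi+\gamma h)],\,z\big)+O(1/\gamma).
$$

Averaging over $\gamma$ replaces the phases $\varphi_j+\gamma h_j$ by independent uniform angles. Taking two derivatives at $t=0$, we find that

$$
\mathcal D=\sum_j(1-z_j^2)\Big(\sum_iJ_{ij}\partial_{\varphi_i}\Big)^2
$$

maps polynomials in $\mathcal V$ into $\mathcal V$.

**Step 2: individual couplings.** Direct calculation gives

$$
\Pi_y\mathcal D(y_iy_k)=-\tfrac12y_iy_k\sum_j(J_{ij}^2+J_{kj}^2)(1+y_j^2).
$$

Expand this in products of Legendre polynomials of the $y_j$. The term of degrees $(1,1)$ is $-\frac2{15}\Omega_{ik}y_iy_k$. The remaining terms have degrees $(1,1,2)$ or $(1,3)$.

Composing with $R_x(\pi/3)$ and applying $\Pi_y$ multiplies each Legendre factor by its value at $1/2$. The three types have the distinct eigenvalues $1/4$, $-1/32$ and $-7/32$, so the first can be isolated within $\mathcal V$.

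Hence $\sum A_{ik}y_iy_k\in\mathcal V$ implies $\sum\Omega_{ik}A_{ik}y_iy_k\in\mathcal V$. Start from $A=J$ and invert a Vandermonde matrix, as is done for the Lie algebra of the QAOA [21]. We obtain every $y_iy_k$, and by rotation every $z_iz_k$.

**Step 3: the flow of any smooth $f\in\mathcal V$ is a limit in measure of circuits.** Let $\Sigma$ be the real-analytic set where the differentials of $\mathcal V_0$ fail to span the cotangent space. It is closed and invariant under circuits.

This set is proper. Otherwise, near a point of maximal rank, all elements of $\mathcal V_0$ would be functions of the same fewer than $2N$ coordinates. The same would hold for $\mathcal V$. But the $y_iy_k$ and $z_iz_k$ together have rank $2N$ at generic points. So $\Sigma$ is a proper analytic set, and it has measure zero.

It also contains no hypersurface. Suppose that $\Sigma'\subset\Sigma$ were one. For almost every $z$, if $\Sigma$ meets the torus of azimuths above $z$, it contains that whole torus. Since $\Sigma$ is null, the map $z$ has rank less than $N$ everywhere on $\Sigma'$, and so does $y$.

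Away from the poles, the conormal of $\Sigma'$ is then both a combination of the $dz_i$ and a combination of the $dy_i$. This forces some $x_i$ to vanish, so a piece of $\Sigma'$ is open in some $\{x_i=0\}$. But $z$ has rank $N$ at generic points of that set, a contradiction.

Thus $\Sigma$ has codimension at least two, and almost every trajectory of $f$ avoids it. It now suffices to approximate $f$ by $\mathcal V_0$ in $C^2$ on each compact set $\mathcal K$ disjoint from $\Sigma$.

Choose finitely many generators whose vector fields span on $\mathcal K$. Let $g_{\mathbf t}$ be the composition of their flows, and define

$$
\mathcal Af=\int\zeta(\mathbf t)\,f\circ g_{\mathbf t}\,d\mathbf t,
$$

where $\zeta$ is a smooth probability density supported near zero. For $\mathbf s$ near $\mathcal K$, the map $\mathbf t\mapsto g_{\mathbf t}(\mathbf s)$ is a submersion. Hence $\mathcal A$ has a smooth kernel there and is continuous from $L^2$ to $C^2(\mathcal K)$.

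By Riemann sums, $\mathcal A$ maps $\mathcal V_0$ into the $C^2(\mathcal K)$ closure of $\mathcal V_0$. By continuity, it maps $\mathcal V$ there too. Since $\mathcal Af\to f$ in $C^2$ as the support of $\zeta$ shrinks, the claim follows.

Consequently, the flows of smooth elements of $\mathcal V$ preserve $\mathcal V$, and these elements are closed under Poisson brackets.

**Step 4: torsion.** Long-time averages of the flows of $z_kz_l$ and $y_ky_l$ average tops $k$ and $l$ over rotations about the $z$ and $y$ axes. Alternating these two projections averages over both spheres. So $\mathcal V$ is closed under averaging over any two tops.

Applying this to $H_x$ gives $x_i\in\mathcal V$, so each top can be rotated separately about the $x$ axis. Up to signs,

$$
\{z_1z_2,z_1y_2\}=z_1^2x_2,\qquad\{\{z_1z_2,y_2z_3\},y_3z_1\}=z_1^2x_2x_3.
$$

Averaging the second function over tops 1 and 4, and relabeling, gives $x_1x_2\in\mathcal V$. Together with rotations of the first, this shows that $A(\mathbf s_1)x_2$ lies in the complexification of $\mathcal V$ for each $A\in\{x,1-x^2,w^2,\bar w^2\}$.

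The bracket of two such functions is $\{A,\tilde A\}x_2^2$, and averaging over tops 2 and 3 removes the factor $x_2^2$. For top 1 we thus obtain $w^2$, $\bar w^2$, $xw^2$ and $x(1-x^2)$, and hence $x^3$. Brackets with $x^3$ give all $x^nw^2$. By (S1), we then obtain every $[x^n(1-x^2)^2]'$.

A function in $L^2[-1,1]$ orthogonal to all of these has zero distributional derivative in $(-1,1)$, so it is constant. Together with the constants, they therefore span a dense subspace. It follows that $x_1^2\in\mathcal V$, and hence $z_1^2\in\mathcal V$.

The same argument applies to every top, so $\frac12\sum_iz_i^2\in\mathcal V$. Its flow is the torsion pulse, and Step 3 completes the proof. ∎
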